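\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{Exactly When Parallel Computation is ESS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mondal and Ghosh showed that running $n$ rule tables in parallel is an
evolutionarily stable strategy (ESS), if parallelism is free and the rivals
never interrupt a computation. We remove both assumptions. Every step and every
tape is paid for, and a rival may interleave, suspend and restart its
computations at random. A necessary and sufficient condition for the parallel
learner to be ESS is found. With free erasure and a fixed price per tape, it is
ESS for every $n$ exactly when the price is at most $0.4852\ldots$.
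The proof determines the optimal randomized competitive ratio for $n$ tables on
$m$ tapes, for all $m<n$. This solves the problem of randomized hybrid
algorithms left open by Kao, Ma, Sipser and Yin. It improves their bound for all
$1<m<n$ and proves their conjecture on the form of an optimal algorithm.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Living things compute in parallel, although the organs that do so are costly to
maintain. Mondal and Ghosh \cite{mg} proposed an evolutionary reason. Their
learner owns $n$ programs, called rule tables, and should accept every string
that one of the tables accepts. A sequential learner runs each table to the end
before trying the next, so it can be trapped by a table that never halts. A
parallel learner cannot be trapped. When the payoff is the utility of the
accepted language, the parallel learner is therefore an evolutionarily stable
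strategy (ESS) against incomplete sequential ones.

This argument fails once a rival may interrupt a computation. By the classical
device of dovetailing, a learner with one tape can accept everything that the
parallel learner accepts. The rival then saves on tapes, and pays by repeating
work that it could not store. So we ask:

\emph{If both work and tapes are paid for, when does the parallel learner resist
every rival that has fewer tapes?}

To answer, one must know the least slowdown with which $n$ tables can be run on
$m$ tapes. This question has its own history, under the name of \emph{hybrid
algorithms}. It is usually phrased as a search of $n$ paths by $m$ robots, the
cost being the total distance travelled. For $m=n$ the optimal ratio is $n$
\cite{abm}. The deterministic optimum was found by Baeza-Yates, Culberson and
Rawlins \cite{bcr} for $m=1$, and by Kao, Ma, Sipser and Yin \cite{kmsy} for all
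$m$.

Less is known about rivals that toss coins. For $m=1$, Kao, Reif and Tate
\cite{krt} gave a randomized algorithm, which was proved optimal in \cite{kmsy};
see also Schuierer \cite{sch}. Those lower bounds rest on a reduction to cyclic
algorithms, whose detailed proof was recently supplied by Ma and Yin \cite{my}.
For $1<m<n$ an upper bound is given in \cite[Theorem 3.1]{kmsy}. Section 4 of
that paper leaves the optimum open, and conjectures that it is attained with
$m-1$ robots confined to one path each. We know of no later progress on this
case. Our second question is therefore:

\emph{What is the best randomized way to run $n$ tables on $m$ tapes?}

We answer both questions. Let an abandoned computation of $x$ steps cost $cx$ in
all, where $1\le c\le2$. Free erasure is $c=1$, and the robot problem is $c=2$.
With $k=n-m\ge1$, the optimal slowdown is
\begin{equation}\label{formula}
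\rho_c(n,m)=1+\frac{m(m-1)}{n}+\frac1n\min_{r>1}
\frac{c(1+r+\dots+r^k)+2(m-1)\sqrt{c(r^k-1)}}{\ln r}.
\end{equation}
If $m$ tapes have upkeep $\kappa(m)$, the parallel learner is ESS if and only if
\[
\kappa(n)-\kappa(m)<\rho_c(n,m)-n\qquad\text{for all } 1\le m<n .
\]

Section \ref{learning} defines learners and their costs. Section \ref{models}
constructs a learner that attains \eqref{formula}. Section \ref{comparison},
which holds most of the work, shows that no learner does better (Theorem
\ref{exact}). In Section \ref{evolution} we deduce the condition for stability
(Theorem \ref{ess-main}) and the critical price of a tape (Theorem \ref{price}).
None of the earlier lower bounds is used in the proofs.

\section{Learning and Its Cost}\label{learning}

As in \cite{mg}, a learner acquires rule tables and treats them as indivisible.
We fix $n\ge2$ tables and a constant $c\in[1,2]$.

\begin{definition}\label{behaviour}
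\textbf{Behaviour.}

A behaviour specifies, for each table, whether it accepts, rejects or never
halts, and the step at which it halts if it does. If some table accepts, the
difficulty of the behaviour is the least number of steps in which a table
accepts. We write $(i,d)$ for the behaviour in which table $i$ accepts at step
$d$ and no other table halts.
\end{definition}

Each input string produces a behaviour. Our learners are \emph{blind}: they find
out about the behaviour only by running the tables.

\begin{definition}\label{learner}
\textbf{Learner with $m$ Tapes.}

A run is a simulation of one table from its initial state. Its depth is the
number of steps it has made. A learner with $m$ tapes keeps at most $m$ runs
live. It may
\begin{enumerate}
\item start a run of any table on a free tape, at no cost;
\item advance a live run by one step, at cost $1$;
\item abandon a live run of depth $x$ and free its tape, at cost $(c-1)x$.
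\end{enumerate}
Its choices may depend in any way on private random bits and on the halts it has
seen. It accepts when one of its runs accepts. Its work is the sum of the costs
over all tapes.
\end{definition}

Since work is summed over the tapes, a parallel learner gets no computation for
free. Let $C(S)$ be the set of strings that a learner $S$ accepts with
probability one. Following \cite{mg}, we call $S$ \emph{complete} if $C(S)$ is
the union of the languages of the tables. We assume that this union is nonempty.

\begin{definition}\label{slowdown}
\textbf{Slowdown.}

On a behaviour of difficulty $d$, the slowdown of $S$ is its expected work until
acceptance, divided by $d$. Failure to accept counts as infinite work. The
supremum over all behaviours in which some table accepts is denoted by
$\rho(S)$.

For an integer $D\ge2$, the mean slowdown $\bar\rho_D(S)$ is the average over
the behaviours $(i,d)$, where $i$ is uniform and, independently,
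$d\in\{2,\dots,D\}$ has probability proportional to $1/(d-1)$.
\end{definition}

The mean slowdown describes an environment in which all orders of magnitude of
difficulty up to $D$ are about equally common. Clearly
$\bar\rho_D(S)\le\rho(S)$, and $S$ is complete if $\rho(S)$ is finite.

For $c=2$ this is the search problem of \cite{kmsy}. There, $m$ robots start at
the common origin of $n$ paths and look for a goal at an unknown distance $d$.
An algorithm has ratio $\rho$ if its expected total distance is at most
$\rho d+o(d)$. Robots can follow a learner, walking back when a run is
abandoned; rounding $d$ up to an integer adds only $O(1)$. Conversely, regard
each excursion of a robot from the origin as a run, which makes a step whenever
that excursion reaches a new integer distance. This gives a learner $S$ whose
work is at most the distance travelled. So an algorithm of ratio $\rho$ gives
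$\bar\rho_D(S)\le\rho+o(1)$ as $D\to\infty$, and our lower bound on
$\bar\rho_D$ will apply to the robots.

\section{Models of the Learner}\label{models}

We start with the two designs compared in \cite{mg}.

\begin{definition}\label{two}
\textbf{Sequential and Parallel Learners.}

A sequential learner has one tape and leaves a run only after it has halted. The
parallel learner $P$ has $n$ tapes, one for each table, and advances them in
turn by one step each.
\end{definition}

A sequential learner has $\rho=\bar\rho_D=\infty$, since the table it tries
first may never halt. The parallel learner does work at most $nd$ on a behaviour
of difficulty $d$, and exactly $n(d-1)+i$ on $(i,d)$. Hence $\rho(P)=n$, and
$\bar\rho_D(P)\to n$ as $D\to\infty$.

We now construct a learner between these extremes. Let $1\le m<n$ and $k=n-m$,
and put
\[
\psi(\ell)=2\sqrt{c(e^\ell-1)},\qquad
F(h)=\frac1h\Bigl(c\sum_{j=0}^ke^{jh}+(m-1)\psi(kh)\Bigr),
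\]
\[
\Lambda=n+m(m-1)+\inf_{h>0}F(h).
\]
Thus \eqref{formula} reads $\rho_c(n,m)=\Lambda/n$.

\begin{theorem}\label{parameter}
\textbf{The Growth Rate.}

The function $F$ attains its infimum. At any minimum point $h$,
\[
7/2<e^{kh}<5\qquad\text{and}\qquad \psi(kh)-kh\,\psi'(kh)\ge0 .
\]
\end{theorem}

\begin{proof}
Every convex function $\chi$ on $[0,\ell]$ satisfies
\begin{equation}\label{hh}
\frac1\ell\int_0^\ell\chi\;\le\;\frac1{k+1}\sum_{j=0}^k\chi(j\ell/k)
\;\le\;\frac{\chi(0)+\chi(\ell)}2 .
\end{equation}
The right inequality follows by comparison with the chord. For the left one,
split the sum into the trapezoid sum with $k$ intervals and the remainder
$(\chi(0)+\chi(\ell))/2$. The former is at least $k$ times the mean of $\chi$,
and the latter is at least the mean.

Take $\chi(u)=(u-1)e^u$, which is increasing and convex for $u\ge0$. Put
$X(\ell)=\int_0^\ell\chi=(\ell-2)e^\ell+2$. With $\ell=kh$, differentiation
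gives
\[
\psi(\ell)-\ell\psi'(\ell)=-\frac{\sqrt c\,X(\ell)}{\sqrt{e^\ell-1}},\qquad
h^2F'(h)=c\sum_{j=0}^k\chi(jh)+(m-1)\frac{\sqrt c\,X(\ell)}{\sqrt{e^\ell-1}} .
\]
The function $X$ vanishes at $0$, decreases on $(0,1)$ and increases afterwards.
Also $X(\ln5)=5\ln5-8>0$. So $X$ has one positive zero $\ell_0$, and
$1<\ell_0<\ln5$.

If $e^\ell\le7/2$, then $\chi(\ell)<1=-\chi(0)$, and \eqref{hh} gives $F'(h)<0$.
If $\ell>\ell_0$, then $X(\ell)>0$, and \eqref{hh} gives $F'(h)>0$. Hence the
minimum exists and has $\ln(7/2)<kh\le\ell_0$. Both claims follow.
\end{proof}

Fix a minimum point $h$, and write
\begin{equation}\label{constants}
r=e^h,\quad \ell^*=kh,\quad R=r^k,\quad
\theta=\sqrt{\frac c{R-1}},\quad \gamma=\theta R=\psi'(\ell^*).
\end{equation}
Since $1\le c\le2$ and $R>7/2$, we have $\theta<1<\gamma$.

The next learner combines the randomly shifted geometric search of \cite{krt}
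with the three-part rounds of the deterministic algorithm of \cite{kmsy}. That
pausing the other robots might help in the randomized case was suggested in
\cite[Section 4]{kmsy}. What we add is the choice of $r$ and $\theta$.

\begin{definition}\label{hybrid}
\textbf{Geometric Hybrid Learner $H_m$.}

Order the tables uniformly at random. Give each of the first $m-1$ a dedicated
tape. Number the others $0,\dots,k$; they share the last tape. Independently
choose $\xi$ uniformly in $[0,1)$, and put $b_j=r^{j+\xi}$. For the moment let
depths be real. In stage $j\in\mathbb Z$:
\begin{enumerate}
\item start table $j\bmod(k+1)$ on the shared tape, and advance it alone to
depth $\theta b_{j-1}$;
\item advance all $m$ runs together from depth $\theta b_{j-1}$ to depth
$\theta b_j$;
\item advance the shared run alone to depth $b_j$, and abandon it.
\end{enumerate}
The learner $H_m$ follows this schedule, making a step whenever a depth reaches
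a positive integer. It skips the remaining steps of a run that has rejected.
\end{definition}

Stages with $b_j<1$ contain no step and are omitted. The work of $H_m$ never
exceeds that of the schedule with real depths.

\begin{theorem}\label{upper}
\textbf{Slowdown of the Hybrid Learner.}
\[
\rho(H_m)\le\rho_c(n,m).
\]
\end{theorem}

\begin{proof}
Fix a table and a depth $d$. Let $T$ be the work of the real schedule when this
table first reaches depth $d$. Suppose that this happens in stage $j$, and put
$x=d/b_j$. The runs abandoned earlier have cost $wb_j$, where $w=c/(r-1)$.

With probability $(m-1)/n$ the table has a dedicated tape. Then $\ln x$ is
uniform on $(\ln\theta-h,\ln\theta]$, and $T/b_j=w+mx$. With probability
$(k+1)/n$ it uses the shared tape. Then $\ln x$ is uniform on $(-(k+1)h,0]$, and
$T/b_j=w+x+(m-1)\hat x$, where $\hat x$ is the point of $[\theta/r,\theta]$
nearest to $x$. Therefore
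\begin{align*}
\frac{nh\,\mathbb ET}{d}
&=(m-1)\int_{\theta/r}^{\theta}\frac{w+mx}{x^2}\,dx
 +\int_{1/(rR)}^1\frac{w+x+(m-1)\hat x}{x^2}\,dx\\
&=(m-1)\Bigl(\frac c\theta+mh\Bigr)+c\,\frac{rR-1}{r-1}+(k+1)h
 +(m-1)\bigl(\theta(R-1)+h\bigr).
\end{align*}
As $c/\theta=\theta(R-1)=\psi(\ell^*)/2$, the last line equals $h\Lambda$.
\end{proof}

In particular the one-tape learner $H_1$ is complete. Under a payoff that counts
only the accepted language it ties with $P$. So the theorem of \cite{mg} cannot
be extended to such rivals unless the payoff also counts resources.

\section{Comparing All Learning Strategies}\label{comparison}

In this section we show that $H_m$ is optimal. We use Yao's averaging principle
\cite{yao} with a nearly scale-free distribution, as in \cite{krt,kmsy,sch}. The
difficulty for $m>1$ is that any tape may be restarted at any time, and the
tapes may be far out of step. We first replace the learner by a simpler process.
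We then split the cost of that process into one term for each pair of tapes and
one term for the tables that are waiting.

Fix a learner with $m<n$ tapes, fix its random bits, and watch it when no table
halts. Let $T(i,d)$ be its work when a run of table $i$ first reaches depth $d$.
This is also its work on the behaviour $(i,d)$. Put
\[
\Theta(d)=\sum_{i=1}^nT(i,d),\qquad J(D)=\sum_{d=2}^D\frac{\Theta(d)}{d(d-1)} .
\]

\begin{definition}\label{history}
\textbf{History.}

A history of height $D$ acts on $n$ counters, which all start at $1$ and end at
$D$. At each moment $m$ counters are active, one in each of $m$ slots, and $k$
are waiting. The history is a finite sequence of moves of two kinds.
\begin{enumerate}
\item An advance increases one active counter continuously by $1$.
\item A swap exchanges an active counter, of value $b$, with a waiting counter
whose value $a$ is the minimum of all $n$ counters.
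\end{enumerate}
The load $W$ is the sum of the active values plus $c$ times the sum of the
values $b$ over the swaps made so far. The cost $I$ is the sum over all advances
of $\int W\,dx/x^2$, where $x$ is the advancing counter.
\end{definition}

For one tape, the reduction to a least explored path is
\cite[Proposition 1]{my}. The next theorem does this for any number of tapes.

\begin{theorem}\label{reduction}
\textbf{Every Learner Yields a History.}

If $\Theta(D)$ is finite, there is a history of height $D$ with
\[
I\le J(D)+mn\qquad\text{and}\qquad c\sum_{\rm swaps}b\le\Theta(D).
\]
\end{theorem}

\begin{proof}
Ignore the steps that take a run beyond depth $D$. Form the multiset of the
depths of all runs so far, live or abandoned, together with $n$ copies of $1$.
The counters will always hold its $n$ largest elements. Let $\mu$ be the least
counter value. A step from depth $x<\mu$ does not change the counters. A step
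from depth $x\ge\mu$ replaces one value $x$ by $x+1$.

To decide which counter moves, we maintain two conditions.
\begin{itemize}
\item[(a)] Every active counter of value greater than $1$ has an \emph{owner}, a
run whose depth equals that value. Different counters have different owners.
\item[(b)] Every live run of depth greater than $\mu$ owns an active counter.
\end{itemize}
Suppose a run steps from depth $x\ge\mu$. If it owns a counter, advance that
counter. Otherwise $x=\mu$ by (b). If some active counter has value $\mu$, give
it to this run and advance it. Its former owner, if any, has depth $\mu$, so (b)
is preserved.

In the remaining case all $m$ active values exceed $\mu$, so they all have
owners. The stepping run is live and is not one of these owners. Hence one of
the owners has been abandoned. Swap its counter with a waiting counter of value
$\mu$, give the new counter to the stepping run, and advance it. Charge the swap
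to the abandoned run, which never becomes an owner again.

A swap of value $b$ is thus charged to a run that has cost at least $cb$. These
runs are distinct from each other and from the current owners. So after each
step $c\sum b$ is at most the work, and $W$ is at most the work plus $m$.

For $2\le d\le D$, the number of counters of value at least $d$ is never smaller
than the number of tables that have reached depth $d$. Hence the $j$th counter
reaches $d$ no later than the $j$th table does. The $n$ advances from $d-1$ to
$d$ therefore contribute at most $(\Theta(d)+mn)/(d(d-1))$ to $I$. Summing over
$d$ gives the first claim. The history is over by the time the last table
reaches $D$, which gives the second.
\end{proof}

We turn to a pair of slots. Using the constants \eqref{constants}, let $\tau$ be
the tangent to $\psi$ at $\ell^*$, and let $\varphi$ be the smaller of the two
functions:
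\[
\alpha=\psi(\ell^*)-\gamma\ell^*\ge0,\qquad \tau(\ell)=\alpha+\gamma\ell,\qquad
\varphi=\min(\psi,\tau).
\]
The minimum is needed because $\psi$ is not convex near $0$. An affine bound
weakened near $0$ is also used by Guo et al.\ \cite{guo}, for the different
problem of contract scheduling.

Write $x_+=\max(x,0)$, and put
\[
f(p)=ce^p-e^{-p},\qquad \sigma(x)=2(\sinh x_+-x_+),\qquad
p^*=-\ln\theta,\qquad q^*=\ln\gamma .
\]
Both $\sigma$ and $\sigma'$ are nondecreasing, and $f$ is convex on
$[0,\infty)$. We have $p^*,q^*>0$ and
\begin{equation}\label{stars}
p^*+q^*=\ell^*,\qquad \gamma=f'(p^*)\ge f'(0)=c+1,\qquad
\gamma+f(p^*)=\psi(\ell^*).
\end{equation}
Finally, write
\[
e^q-\gamma-\gamma(q-q^*)=U(q)+V(q),
\]
where $U$ vanishes for $q\ge q^*$ and $V$ vanishes for $q\le q^*$. Both are
nonnegative, $U$ is nonincreasing and $V$ is nondecreasing. The function $V$
will be our potential.

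\begin{theorem}\label{local}
\textbf{The Potential Inequality.}

Let $\ell,q\ge0$, $p=\ell-q$ and $t\le\max(\ell,q)$. Then
\begin{equation}\label{local-eq}
e^q+f(p)+\sigma(-p)-\sigma\bigl(t-\min(\ell,q)\bigr)+V(t)-V(q)
\ \ge\ \varphi(\ell).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Case 1: $p\ge0$.} Put $\delta=t-q$, so that $\delta\le p$. Put
\[
\tilde f(p)=f(p)-f(p^*)-\gamma(p-p^*)\ge0 .
\]
By \eqref{stars}, the left side of \eqref{local-eq} equals
\[
\tau(\ell)+U(q)+V(q+\delta)+\tilde f(p)-\sigma(\delta).
\]
We show that this is at least $\tau(\ell)$. That is clear if $\delta\le0$, so
let $\delta>0$.

By monotonicity, the minimum of $U(q)+V(q+\delta)$ over real $q$ is attained
with $q\le q^*\le q+\delta$. In that range the sum equals
$e^q(1+e^\delta)-2\gamma-\gamma(2q+\delta-2q^*)$, which is least at
$e^q=2\gamma/(1+e^\delta)$. Thus
\[
U(q)+V(q+\delta)\ge2\gamma\ln\cosh(\delta/2)
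=\int_0^\delta\gamma\tanh(s/2)\,ds .
\]
Since $f$ is convex on $[0,\infty)$ and $\delta\le p$, we also have
$\tilde f(p)\ge\int_0^\delta(f'(s)-\gamma)_+\,ds$. So it is enough to check, for
$s\ge0$, that
\[
\gamma\,\frac{e^s-1}{e^s+1}+(f'(s)-\gamma)_+\ \ge\ e^s+e^{-s}-2=\sigma'(s).
\]
If $\gamma\ge e^s+1$, the first term is at least $e^s-1\ge\sigma'(s)$. Otherwise
the left side is at least $f'(s)-2\gamma/(e^s+1)\ge f'(s)-2\ge\sigma'(s)$.

\emph{Case 2: $p<0$.} Now $t\le q$, so $\sigma(t-\ell)\le\sigma(-p)$. If $q=t$
or $q\le q^*$, then also $V(t)\ge V(q)$. The left side of \eqref{local-eq} is
then at least
\[
e^q+f(p)=e^q(1-e^{-\ell})+ce^{\ell-q}\ge\psi(\ell),
\]
by the inequality of arithmetic and geometric means.

There remains the case $q>q_0=\max(\ell,t,q^*)$. Keep $\ell$ and $t$ fixed. For
$p<0$ we have $f(p)+\sigma(-p)=(c-1)e^p+2p$. So for $q>q_0$ the derivative of
the left side of \eqref{local-eq} with respect to $q$ is
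\[
e^q-(c-1)e^p-2-(e^q-\gamma)\ \ge\ \gamma-c-1\ \ge\ 0 .
\]
We may therefore lower $q$ to $q_0$, where one of the earlier cases applies.
\end{proof}

From now on put $L=\ln D$, and call $\ell=\ln(b/a)\ge0$ the \emph{length} of a
swap.

\begin{theorem}\label{pair}
\textbf{The Cost of a Pair of Slots.}

In a history of height $D$, fix two slots, with values $x_1$ and $x_2$. At a
swap in either slot, let $z$ be the value in the other one. Then
\begin{equation}\label{pair-eq}
\int\Bigl(\frac{x_1\,dx_2}{x_2^2}+\frac{x_2\,dx_1}{x_1^2}\Bigr)
+\sum\frac{cb}{z}\ \ge\ 2L+\sum\varphi(\ell),
\end{equation}
where the integral is over the advances and the sums are over the swaps in these
two slots.
\end{theorem}

\begin{proof}
Let $u=\ln\min(x_1,x_2)$ and $v=\ln\max(x_1,x_2)$. Both are nondecreasing
between swaps. There the integrand is
\begin{equation}\label{form}
e^{v-u}du+e^{u-v}dv=d\bigl(2u-e^{u-v}\bigr)+\sigma'(v-u)\,du .
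\end{equation}
Number the swaps in the two slots $1,\dots,N$, and put $a_0=z_0=1$ and
\[
\ell_j=\ln\frac{b_j}{a_j},\qquad q_j=\ln\frac{z_j}{a_j},\qquad
p_j=\ell_j-q_j,\qquad t_j=\ln\frac{z_{j-1}}{a_j}.
\]
The value $a_j$ is the minimum of all counters, and this minimum never
decreases. Hence $\ell_j,q_j\ge0$ and $t_j\le q_{j-1}$. Since $v$ does not
decrease between swaps, $z_{j-1}\le\max(b_j,z_j)$. This says that
$t_j\le\max(\ell_j,q_j)$.

The quantity $2u-e^{u-v}$ starts at $-1$ and ends at $2L-1$. Accounting for its
jumps at the swaps, the first term on the right of \eqref{form} integrates to
\[
2L+\sum_{j=1}^N\bigl(2\min(\ell_j,q_j)-e^{-|p_j|}+e^{-q_j}\bigr).
\]
Between swaps $j-1$ and $j$ we have $v\ge\ln z_{j-1}$, while $u$ rises from
$\ln a_{j-1}$ to $\ln\min(b_j,z_j)$. So on this stretch the second term
integrates to at least
\[
\sigma(q_{j-1})-\sigma\bigl(t_j-\min(\ell_j,q_j)\bigr).
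\]
After the last swap it integrates to at least $\sigma(q_N)$, because $u$ ends at
$L\ge\ln z_N$. Note that $q_0=0$.

Add these contributions and the terms $cb_j/z_j=ce^{p_j}$. For $q\ge0$ and
$p=\ell-q$ we have the identity
\[
2\min(\ell,q)-e^{-|p|}+e^{-q}+\sigma(q)+ce^p=e^q+f(p)+\sigma(-p).
\]
By Theorem \ref{local}, the left side of \eqref{pair-eq} is therefore at least
\[
2L+\sum_{j=1}^N\bigl(\varphi(\ell_j)+V(q_j)-V(t_j)\bigr).
\]
Since $V(t_j)\le V(q_{j-1})$, the terms in $V$ add up to at least
$V(q_N)-V(0)\ge0$.
\end{proof}

Next we deal with the waiting counters. Put
\[
A=\frac{crR}{r-1},\qquad B=\frac{cr(R-1)}{(r-1)^2}.
\]
Then $c\sum_{j=0}^kjr^j=kA-B$. So the condition $F'(h)=0$ says that
\begin{equation}\label{stationary}
F(h)=k\bigl(A+(m-1)\gamma\bigr)-B .
\end{equation}

\begin{theorem}\label{waiting}
\textbf{The Cost of Waiting.}

Let $y,\eta\ge0$ and $\ell=\ln\bigl(1+y(1-e^{-\eta})\bigr)$. Then
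\[
c(1+y)+(m-1)\varphi(\ell)\ \ge\ \bigl(A+(m-1)\gamma\bigr)\ell-B\eta .
\]
\end{theorem}

\begin{proof}
Put $s=1-e^{-\eta}\in[0,1)$ and
\[
M(y,s)=c(1+y)-B\ln(1-s)-A\ln(1+ys).
\]
We must show that $M+(m-1)(\varphi(\ell)-\gamma\ell)\ge0$.

\emph{Case 1: $\varphi(\ell)=\tau(\ell)$.} It suffices to prove that
$M\ge-(m-1)\alpha$ everywhere. At
\[
y^*=r+\dots+r^k,\qquad s^*=1-1/r
\]
we have $1+y^*s^*=R$, and both partial derivatives of $M$ vanish. Multiplying
\eqref{stationary} by $h$ gives $M(y^*,s^*)=-(m-1)\alpha\le0$.

The function $M$ is convex in $y$. Let $\nu(s)=\min_{y\ge0}M(y,s)$. For
$s\le c/A$ the minimum is at $y=0$, so $\nu(s)\ge c$. For $s>c/A$ it is at
$y=A/c-1/s$, and
\[
\nu'(s)=\frac{(c-As)(1-s)+Bs^2}{s^2(1-s)} .
\]
The numerator is a convex quadratic. It is positive at $c/A$ and at $1$, and it
vanishes at $s^*\in(c/A,1)$. So $\nu$ increases from $c/A$ to the first root,
decreases to the second root, and increases afterwards. At the first root
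$\nu\ge c$, whereas $\nu(s^*)\le0$. Hence $s^*$ is the second root, and it is
the global minimum point of $\nu$.

\emph{Case 2: $\varphi(\ell)=\psi(\ell)<\tau(\ell)$.} We first show that
$\ell<1/8$. The function $\psi$ is concave on $[0,\ln2]$ and convex on
$[\ln2,\infty)$. Thus $\psi\ge\tau$ on $[\ln2,\infty)$. The value at $1/8$ of a
tangent to $\psi$ decreases as the point of tangency moves to the right in this
interval. Since $\ell^*>\ln(7/2)>5/4$,
\[
\tau(1/8)\le\sqrt c\;\frac{5-\frac72\left(\frac54-\frac18\right)}{\sqrt{5/2}}
<\sqrt{c/2}\le\psi(1/8).
\]
By concavity $\psi\ge\tau$ on $[1/8,\ln2]$ as well. So $\ell<1/8$.

Since $r\le R$ and $7/2<R<5$, we have $r\gamma^2\le cR^3/(R-1)<32c$. Hence
\[
\psi(\ell)\ge2\sqrt{c\ell}\ge\sqrt{32c}\;\ell\ge\sqrt r\,\gamma\ell .
\]
In particular $\varphi(\ell)\ge\gamma\ell$. Moreover $rB\gamma^2=A^2$, so
\[
cy-B\ln(1-s)\ge cy+Bs\ge2\sqrt{cBys}=\sqrt B\,\psi(\ell)\ge A\ell .
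\]
Thus $M\ge0$, and the proof is complete.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{exact}
\textbf{The Optimal Slowdown with $m$ Tapes.}

Let $1\le m<n$ and $1\le c\le2$. There is a constant $K=K(n,m,c)$ such that
every learner $S$ with $m$ tapes satisfies
\[
\bar\rho_D(S)\ge\rho_c(n,m)-\frac K{\ln D}\qquad\text{for all }D\ge2 .
\]
Consequently the minimum of $\rho(S)$ over these learners is $\rho_c(n,m)$, and
$H_m$ attains it.
\end{theorem}

\begin{proof}
Consider a history of height $D$, and number all its swaps by $j$. Let $G_j$ be
the sum of the reciprocals of the waiting counters just before swap $j$, and let
$G_{j+1}$ be the same sum just after it. Then $G_j-G_{j+1}=1/a_j-1/b_j$. Put
$y_j=b_jG_j$ and $\eta_j=\ln(G_j/G_{j+1})\ge0$. The length of the swap is
\[
\ell_j=\ln\bigl(1+y_j(1-e^{-\eta_j})\bigr).
\]
The $k$ waiting values are all $1$ at the start and all $D$ at the end, and they
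change only by swaps. Hence
\begin{equation}\label{telescope}
\sum_j\eta_j=L,\qquad\sum_j\ell_j=kL .
\end{equation}

A counter of value $x$ contributes $1/x-1/D$ to the integral of $dx/x^2$ over
the later advances. So the term $cb_j$ of the load contributes
\[
cb_j\Bigl(\frac1{b_j}+G_j+\sum_z\frac1z-\frac nD\Bigr)
\]
to $I$, where $z$ runs over the values in the other $m-1$ slots. The advancing
counter's own part of the load contributes $\int dx/x$, which totals $nL$. The
other active counters contribute the integrals in \eqref{pair-eq}, one for each
pair of slots.

There are $m(m-1)/2$ pairs, and each swap belongs to $m-1$ of them. By Theorems
\ref{pair} and \ref{waiting}, and then \eqref{telescope} and
\eqref{stationary},
\begin{align*}
I+\frac{cn}D\sum_jb_j
&\ge nL+m(m-1)L+\sum_j\bigl(c(1+y_j)+(m-1)\varphi(\ell_j)\bigr)\\
&\ge nL+m(m-1)L+F(h)L=\Lambda L .
\end{align*}
Theorem \ref{reduction} now gives, for every choice of the random bits,
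\begin{equation}\label{boundary}
J(D)+\frac{n\,\Theta(D)}D\ge\Lambda\ln D-mn .
\end{equation}

It remains to remove the boundary term. Let $K_0=mn+2n\Lambda\ln2$. We claim
that $J(D)\ge\Lambda\ln D-K_0$ when $D$ is a power of $2$. This holds for $D=1$,
where $J=0$. Suppose it holds for $D$; we may assume that $J(2D)$ is finite.
Since $\Theta$ is nondecreasing, $J(2D)-J(D)\ge\Theta(D)/(2D)$. By
\eqref{boundary},
\[
2nJ(2D)\ge(2n-1)J(D)+\Lambda\ln D-mn\ge2n\bigl(\Lambda\ln(2D)-K_0\bigr),
\]
which proves the claim. As $J$ is nondecreasing, it follows that
$J(D)\ge\Lambda\ln D-K_0-\Lambda\ln2$ for all $D$.

Finally, averaging over the random bits gives
\[
\bar\rho_D(S)=\frac{\mathbb EJ(D)}{n\sum_{d=2}^D1/(d-1)},
\]
and the sum in the denominator is at most $1+\ln D$. This proves the first
assertion. The second follows on letting $D\to\infty$ and using Theorem
\ref{upper}.
\end{proof}

\begin{theorem}\label{robots}
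\textbf{The Conjecture of Kao, Ma, Sipser and Yin.}

For $m<n$, the optimal randomized ratio for searching $n$ paths with $m$ robots
is $\rho_2(n,m)$. It is attained by an algorithm in which $m-1$ robots search
one path each and the last robot searches the other $n-m+1$ paths. For $m>1$ it
is strictly smaller than the bound of \cite[Theorem 3.1]{kmsy}, which is
\[
\frac1n\Bigl(m-1+\sqrt{\Lambda_1}\Bigr)^2,\qquad
\Lambda_1=(k+1)\,\rho_2(k+1,1).
\]
\end{theorem}

\begin{proof}
The first two claims follow from Theorem \ref{exact} and the last paragraph of
Section \ref{learning}. For the third, let $c=2$ and let $h_1$ be a minimum
point for $k+1$ tables and one tape. Put $R_1=e^{kh_1}$ and
$\psi_1=\psi(kh_1)=2\sqrt{2(R_1-1)}$. Evaluating $F$ at $h_1$ gives
\[
\Lambda\le(m-1)^2+2(m-1)\Bigl(1+\frac{\psi_1}{2h_1}\Bigr)+\Lambda_1 .
\]
Since $R_1+1\ge\psi_1$ and $\coth(h_1/2)>2/h_1$,
\[
\Lambda_1=k+1+\frac{R_1+1+(R_1-1)\coth(h_1/2)}{h_1}
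>\Bigl(1+\frac{\psi_1}{2h_1}\Bigr)^2 .
\]
Hence $\Lambda<(m-1+\sqrt{\Lambda_1})^2$ when $m>1$.
\end{proof}

For three paths and two robots the optimum is about $5.245$, while the earlier
bound is about $5.414$.

For many tables the formula has a simple approximation. Put
\[
\Gamma=\min_{\ell>0}\frac{\psi(\ell)}{2\ell}=\sqrt c\cdot1.2426\ldots>1 .
\]
The minimum is attained at the number $\ell_0$ from the proof of Theorem
\ref{parameter}. The constant $\Gamma^2/c=1.544\ldots$ is familiar from the case
of one robot \cite{krt,sch}.

\begin{theorem}\label{estimate}
\textbf{The Trade-off between Tapes and Work.}

For all $1\le m<n$,
\[
k(\Gamma-1)^2\ \le\ n\rho_c(n,m)-\bigl(n+k(\Gamma-1)\bigr)^2\ \le\ 9k .
\]
\end{theorem}

\begin{proof}
Note that $n+m(m-1)=m^2+k$ and $n+k(\Gamma-1)=m+k\Gamma$. Apply \eqref{hh} to
$\chi(u)=e^u$. For every $h>0$, with $\ell=kh$, it gives
\[
F(h)\ge k(k+1)\frac{c(e^\ell-1)}{\ell^2}+k(m-1)\frac{\psi(\ell)}\ell
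\ge k(k+1)\Gamma^2+2k(m-1)\Gamma .
\]
This is the lower bound. For the upper bound take $h=\ell_0/k$, and use
$\sum_{j=0}^ke^{jh}\le(e^{\ell_0}-1)/h+e^{\ell_0}$ and
$ce^{\ell_0}/\ell_0<10$. We get $F(h)\le k^2\Gamma^2+10k+2k(m-1)\Gamma$, which
suffices because $\Gamma>1$.
\end{proof}

\section{Costly Parallel Strategies and Evolution}\label{evolution}

We return to the first question of the introduction. Let $\mathcal S$ consist of
$P$ and \emph{all} learners with fewer than $n$ tapes. Other learners with $n$
tapes are left out, since merely renumbering the tapes of $P$ produces a tie.

As in \cite{mg}, let $\mathcal U$ be a utility measure, that is, a finite measure
on strings which is positive on every nonempty set. Let $\kappa(m)\ge0$ be the
upkeep of $m$ tapes, in units of slowdown. No other assumption is made on
$\kappa$.

\begin{definition}\label{payoff}
\textbf{Payoff with Costs.}

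The fitness of a learner $S$ with $m$ tapes is its utility per unit of cost,
\[
\Phi(S)=\frac{\mathcal U(C(S))}{\rho(S)+\kappa(m)},
\]
which is $0$ if $\rho(S)=\infty$. The payoff of $S$ against $S'$ is
$E(S,S')=\Phi(S)-\Phi(S')$. The game with horizon $D$ is defined in the same
way, with $\bar\rho_D$ in place of $\rho$.
\end{definition}

Without the denominator this is the payoff of \cite{mg}. The notion of stability
is that of Maynard Smith and Price \cite{msp}.

\begin{definition}\label{ess}
\textbf{Evolutionarily Stable Strategy.}

A strategy $S\in\mathcal S$ is ESS if, for every other $S'\in\mathcal S$, either
$E(S,S)>E(S',S)$, or else $E(S,S)=E(S',S)$ and $E(S,S')>E(S',S')$.
\end{definition}

\begin{theorem}\label{ess-main}
\textbf{Exactly When the Parallel Learner is ESS.}

The parallel learner is ESS if and only if
\begin{equation}\label{criterion}
\kappa(n)-\kappa(m)<\rho_c(n,m)-n\qquad\text{for all }1\le m<n .
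\end{equation}
If \eqref{criterion} holds, then $P$ is also ESS in the game with horizon $D$,
for all large $D$. If the inequality is strictly reversed for some $m$, then
$H_m$ is fitter than $P$, both in the worst-case game and for all large
horizons.
\end{theorem}

\begin{proof}
The payoff is a difference of fitnesses. So $P$ is ESS if and only if
$\Phi(P)>\Phi(S)$ for every other $S\in\mathcal S$. Put
$\mathcal U_0=\mathcal U(C(P))>0$, so that
$\Phi(P)=\mathcal U_0/(n+\kappa(n))$.

Every learner has $C(S)\subseteq C(P)$, and $H_m$ is complete. By Theorem
\ref{exact}, the largest fitness among learners with $m$ tapes is
\[
\Phi(H_m)=\frac{\mathcal U_0}{\rho_c(n,m)+\kappa(m)} .
\]
Comparing this with $\Phi(P)$ proves the claims about the worst-case game.

Now take the game with horizon $D$. The error term in Theorem \ref{exact} does
not depend on the learner. Hence the supremum of the fitness over learners with
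$m$ tapes tends to the displayed value as $D\to\infty$, and so does the fitness
of $H_m$. The fitness of $P$ tends to $\mathcal U_0/(n+\kappa(n))$. As there are
finitely many values of $m$, the remaining claims follow.
\end{proof}

A sequential learner has fitness $0$, so it loses to $P$ whatever the upkeep.
This is the conclusion of \cite{mg} in the present game. The next theorem shows
that $P$ also resists all the other rivals when tapes are free, and continues to
do so up to a positive price that does not depend on $n$.

\begin{theorem}\label{price}
\textbf{The Critical Price of a Tape.}

Let $\kappa(m)=\beta m$ with $\beta\ge0$, and put $\beta_c=2(\Gamma-1)$. Thus
$\beta_1=0.4852\ldots$ and $\beta_2=1.514\ldots$.
\begin{enumerate}
\item If $\beta\le\beta_c$, the parallel learner is ESS for every $n\ge2$.
\item If $\beta>\beta_c$, it is not ESS for any sufficiently large $n$.
\item Let $m_n$ be the number of tapes of a fittest member of $\mathcal S$. Then
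\[
\lim_{n\to\infty}\frac{m_n}n=
\begin{cases}
1,&\beta\le\beta_c,\\[2pt]
\dfrac{\Gamma-\beta/\beta_c}{\Gamma-1},&\beta_c\le\beta\le\Gamma\beta_c,\\[8pt]
0,&\beta\ge\Gamma\beta_c .
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{criterion} reads $\beta<(\rho_c(n,m)-n)/k$. By Theorem
\ref{estimate},
\[
\beta_c+\frac{(k+1)(\Gamma-1)^2}n\ \le\ \frac{\rho_c(n,m)-n}k\ \le\
\beta_c+\frac{k(\Gamma-1)^2+9}n .
\]
The left inequality gives (1). The right one, with $k=1$, gives (2).

For (3) put $x=k/n$. By Theorem \ref{estimate}, the least value of
$(\rho(S)+\beta m)/n$ with $m$ tapes is
\[
\bigl(1+(\Gamma-1)x\bigr)^2+\beta(1-x)+O(1/n),
\]
uniformly in $m$. This includes $P$, for which $x=0$. The quadratic is strictly
convex, with its vertex at $(\beta/\beta_c-1)/(\Gamma-1)$. So $1-m_n/n$ tends to
the point of $[0,1]$ nearest to the vertex.
\end{proof}

\section{Summary}\label{summary}

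Completeness alone does not single out the parallel learner, because a learner
with one tape can be complete. The lasting advantage of the parallel learner is
that it never repeats work. Formula \eqref{formula} measures this advantage
exactly, against every randomized learner with fewer tapes, and in doing so
settles the randomized problem of \cite{kmsy}. The results concern blind
learners whose scheduling decisions are free, with $1\le c\le2$. In that setting
full parallelism is ESS for every number of tables precisely when the price of a
tape is at most $\beta_c$. Between $\beta_c$ and $\Gamma\beta_c$ the fittest
learners with many tables are partly parallel, and above that range they keep
only a vanishing fraction of the tapes.

\end{document}
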